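\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{Can a Layer Store More Features Than Random Directions Allow?\\ Sharper Bounds for Linear Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Kleinberg and Peng asked how many neurons $d$ are needed to embed $m$ features linearly so that linear probes recover every $k$-sparse input to within $\epsilon$. They placed the answer between $\Omega_\epsilon(\frac{k^2}{\log k}\log\frac mk)$ and $O_\epsilon(k^2\log m)$. We observe that it depends on $k$ and $\epsilon$ only through $K=k/\epsilon$, and we improve both bounds.

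We prove that $d\le c_*K^2\ln m+O(K)$, where $c_*=\min_{s>0}(e^s-1)/s^2=1.544\ldots$. Nearly orthogonal directions at the Gilbert--Shannon rate give the constant $2$, so for large $K$ our construction raises the number of stored features to the power $1.29$. We prove a matching lower bound, including the constant $c_*$, for representation vectors drawn from any product distribution and read by the best possible probes. For arbitrary representations we give an explicit lower bound with no restriction on $m$. When $K\to\infty$ and $m$ is superpolynomial in $K$, it is $(2-o(1))K^2\ln m/\ln K$, the leading term of the linear programming bound for spherical codes. For arbitrary representations a gap of order $\ln K$ remains.

The upper bound uses sparse nonnegative vectors and probes that center the range of the interference. The lower bounds use a change of measure and the growth of spaces of polynomials.
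\end{abstract}

\section{Introduction}

The linear representation hypothesis (LRH) proposes that a language model writes features into its activations along fixed directions \cite{park}. Since a model seems to need far more features than it has neurons, these directions must overlap, a phenomenon called superposition \cite{elhage}. The usual explanation for why superposition works is that high-dimensional space contains exponentially many nearly orthogonal directions, and that a random choice finds them.

Garg, Kleinberg and Peng \cite{gkp} made this explanation quantitative. They distinguished the vector that writes a feature from the vector that reads it, and showed that random directions, used in both roles, are optimal up to a logarithmic factor. They also showed that the two vectors can be very different, although their examples of this store no additional features. This leads to the question we study:
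\begin{quote}
(*) If features may be written and read along different directions, can a layer store more of them than nearly orthogonal random directions allow, and how many more?
\end{quote}

We show that it can store exponentially more. We determine the gain asymptotically for all random representations with independent coordinates, and we tighten the limit on what any representation can achieve.

\subsection{Mathematical Framework}

We use the model of \cite{gkp}. Throughout, $m\ge2$ and $k\ge1$ are integers, $0<\epsilon<1$, and
\[
K=\frac k\epsilon,\qquad \mu=\frac1{K-1}.
\]
We assume $K\ge2$, which excludes only the case $k=1$, $\epsilon>\frac12$.

\paragraph{Representation and recovery.} The columns $a_1,\dots,a_m$ of a matrix $A\in\RR^{d\times m}$ are the \textbf{representation vectors}. An input $z\in\RR^m$ produces the activations $Az$. Feature $i$ is \textbf{recoverable} if some \textbf{probe} $b_i\in\RR^d$ satisfies
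\begin{equation}\label{eq:rec}
|\ip{b_i}{Az}-z_i|<\epsilon\qquad\text{for all $z\in[-1,1]^m$ with at most $k$ nonzero entries.}
\end{equation}
We collect the probes as the columns of a matrix $B$. Let $d(m,k,\epsilon)$ be the least $d$ for which some $A$ makes every feature recoverable.

\paragraph{Random representations.} A \textbf{product representation} is a random matrix $A$ whose columns are independent samples from a product distribution $\nu_1\otimes\dots\otimes\nu_d$. The laws $\nu_l$ on $\RR$ are arbitrary. They may be sparse, heavy-tailed or constant, and they may depend on $m$, $k$ and $\epsilon$. The representation is \textbf{symmetric} if each $\nu_l$ is symmetric about some point, as for Gaussian entries or random signs. Probes are always chosen after seeing $A$.

\subsection{Results}

\paragraph{Past Results.} The main theorem of \cite{gkp} is the following pair of bounds.

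\begin{theorem}[Garg, Kleinberg and Peng]\label{thm:gkp}
$d(m,k,\epsilon)=O_\epsilon(k^2\log m)$. If $m>5k^3/\epsilon^2$, then also $d(m,k,\epsilon)=\Omega_\epsilon\big(\frac{k^2}{\log k}\log\frac mk\big)$.
\end{theorem}

Both bounds come from the older problem of approximating the identity matrix entrywise by a matrix of low rank, also known as the Kolmogorov width of the octahedron \cite{kashin,hollig,gluskin,alon,malykhin}. The appropriate benchmarks are therefore the best bounds for that problem.

Random signs give $d\le(4+o(1))K^2\ln m$ \cite{kashin,gkp}. Choosing the vectors greedily, as Gilbert and Shannon did \cite{gilbert,shannon}, gives $(2+o(1))K^2\ln m$. For large $K$ and $m\to\infty$ we know of no better constant in the literature, and random vectors remain the benchmark in the recent work of Milo \cite{milo}. When $\ln m$ is small compared with $\ln^2K$, algebraic constructions do better \cite{hollig,devore,nnw}.

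The lower bound rests on a rank bound of Alon \cite{alon}. Tracking constants in his argument gives $(\frac1{2e}-o(1))K^2\ln m/\ln K$. Using Chebyshev polynomials in place of powers, as in \cite{barvinok}, changes $\frac1{2e}$ to $\frac2e$. For Gram matrices, which correspond to $B=A$, the linear programming bounds of Kabatiansky and Levenshtein \cite{kl,lev} give the constant $2$. Those bounds, and their recent refinement \cite{openai}, use positive semidefiniteness, which $B^TA$ need not have.

Other recent work studies superposition through frame theory \cite{ijkm}, or shows that $O_\epsilon(k\log m)$ neurons suffice to recover one fixed input with high probability \cite{vompa}. We keep the worst-case requirement \eqref{eq:rec}.

\paragraph{Our Results.} Define
\[
c_*=\min_{s>0}\frac{e^s-1}{s^2}=1.5441\ldots,
\]
and let $s_*=1.5936\ldots$ be the minimizer. Our first result goes below the constant $2$.

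\begin{theorem}[Upper Bound]\label{thm:upper}
For all $m,k,\epsilon$,
\[
d(m,k,\epsilon)\le c_*K^2\ln m+2.5K+1.
\]
Moreover, if $r\ge2$ is an integer and $m\le K^{r+1}$, then $d(m,k,\epsilon)\le(\frac14+o(1))r^2K^2$ as $K\to\infty$.
\end{theorem}

For large $K$, a layer that stores $m_0$ features at the Gilbert--Shannon rate can therefore store about $m_0^{2/c_*}$, and $2/c_*>1.29$. Our second result shows that no product representation does better.

\begin{theorem}[Sharp Threshold for Product Representations]\label{thm:random}
Let $K\to\infty$ and $\ln m/\ln K\to\infty$. Fix $c>0$ and put $d=\lfloor cK^2\ln m\rfloor$. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] If $c<c_*$, then in any product representation only $o(m)$ features are recoverable.
\item[(ii)] If $c>c_*$, then in a suitable product representation with entries in $\{0,1\}$, all but $o(m)$ features are recoverable.
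\end{enumerate}
For symmetric product representations the threshold is $2$: statement (i) holds for all $c<2$, and random signs make all but $o(m)$ features recoverable when $c>2$.
\end{theorem}

For this class, then, both the logarithmic gap in Theorem~\ref{thm:gkp} and the gap in constants disappear. The closest earlier result is Gluskin's \cite{gluskin}, which treats uniformly random subspaces up to constant factors.

Our third result applies to every representation. Let $\xi_j$ be the largest zero of the probabilists' Hermite polynomial of degree $j+1$. Thus $\xi_1^2=1$, $\xi_2^2=3$, $\xi_3^2=3+\sqrt6$, and $\xi_j^2\sim4j$.

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $m,k,\epsilon$ and every integer $j\ge1$,
\[
d(m,k,\epsilon)\ge\xi_j^2\left(\frac{(K-1)^2}{1+14^{j-1}K^{2j}/m}-5\right).
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
For $K\ge5$ and all $m$, we have $d(m,k,\epsilon)=\Omega(\min\{m,\,K^2\ln m/\ln K\})$, with an absolute constant. If $K\to\infty$ and $\ln m/\ln K\to\infty$, then
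\begin{equation}\label{eq:summary}
(2-o(1))\frac{K^2\ln m}{\ln K}\ \le\ d(m,k,\epsilon)\ \le\ (c_*+o(1))K^2\ln m.
\end{equation}
\end{corollary}

Theorems~\ref{thm:upper} and~\ref{thm:lower} are closest when $m$ is polynomial in $K$. There they give $d=\Theta(\min\{m,K^2\})$, the order known for the width problem, with explicit constants. For example, $d\le(1+o(1))K^2$ for $m\le K^3$, whereas
\[
(3-o(1))K^2\le d\le(4+o(1))K^2\qquad\text{for }K^4\ll m\le K^5.
\]

We do not remove the factor $\ln K$ in \eqref{eq:summary}. Any increase in the constant $2$ on the left would improve the leading term of the bound of McEliece, Rodemich, Rumsey and Welch \cite{mrrw} for binary codes whose relative distances are all close to $\frac12$.

\paragraph{Further results.} Proposition~\ref{prop:reduction} shows that $d(m,k,\epsilon)$ is a function of $m$ and $K$ alone, so sparsity and accuracy can be exchanged exactly. Proposition~\ref{prop:binary} shows that classifying binary features by thresholds requires $d(m,k,\frac12)$ neurons, up to an additive $1$.

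\subsection{Intuition and Proof Techniques}

The number $\ip{b_i}{a_j}$, for $j\ne i$, is the interference of feature $j$ with the probe for feature $i$. Recovery essentially asks that every interference lie in $[-1/K,1/K]$.

\paragraph{Upper bound sketch.} Random signs produce interference that is centered at zero, so each tail has $1/K$ of room. Suppose instead that the $a_i$ are sparse $0/1$ vectors of equal weight. Their overlaps are never negative, so only the upper tail needs control. We allow normalized overlaps to range over $[0,2/K]$, and then subtract a constant from the coordinates of each probe to move this interval to $[-1/K,1/K]$. The overlaps are approximately Poisson, with a heavier upper tail than a Gaussian. At the best density, the additional room more than pays for the heavier tail.

\paragraph{Initial attempt at lower bound.} Alon's method applies a polynomial of degree $j$ to each entry of $B^TA$, and compares the rank of the result with the number of monomials of degree $j$. That number is a product of $j$ growth factors, roughly $d/1,d/2,\dots,d/j$. The comparison sees their geometric mean, about $ed/j$, although the last factors are only about $d/j$. This costs a factor $e$ even with Chebyshev polynomials.

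\paragraph{Lower bound sketch.} We work with the individual growth factors. Let $\Pi_i$ be the orthogonal projection onto the polynomials of degree at most $i$, evaluated at the representation vectors. Entrywise multiplication by $A^TB$ raises degree by one and preserves the trace. It follows that this operation correlates $\Pi_{i-1}$ with $\Pi_i$ by at least about $\sqrt{i/d}$. Together these correlations form the tridiagonal matrix of the Hermite recurrence, whose norm is about $\xi_j/\sqrt d$. But if the projections have small diagonals, the same multiplication shrinks them by a factor of about $K$. Comparing the two estimates gives the theorem. Tridiagonal matrices play a similar role in the spectral approach to linear programming bounds \cite{bn}. Here projections adapted to the data replace the Gegenbauer kernels.

\paragraph{Product representations sketch.} Given $a_1$, we tilt the distribution of the other columns in two ways. The two means differ by a little more than $2/K$ times the centered vector $a_1$. Any probe for feature $1$ must then have large average interference under one of the tilts, or under the original distribution. If the tilts have relative entropy below $\ln m$, the sampled columns include ones that defeat the probe. A one-variable inequality shows that the tilts never need to cost more than they do in the Poisson case.

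\subsection{Contributions: Implications for the Linear Representation Hypothesis}

The freedom to read and write along different directions is useful for capacity. Our construction depends on it, since the shifted probes make $B^TA$ indefinite when $m$ is large. Among product representations, sparse nonnegative vectors achieve the optimal constant. Gaussian vectors provably do not, however their probes are chosen. Thus isotropic random directions are not the most efficient model of superposition. These are statements about what a layer can store, and they do not show that training finds such representations.

\section{Upper Bound Proof}\label{sec:upper}

We prove Theorem~\ref{thm:upper}. Encoding the words of a code as $0/1$ vectors is a standard source of incoherent matrices \cite{devore,nnw}, and shifts by the all-ones matrix appear in applications of rank bounds \cite{alon}. Combining the two doubles the agreement that the code may have.

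\begin{lemma}\label{lem:code}
Suppose there are $m$ words in $[q]^N$, any two of which agree in fewer than $2N/K$ positions. Then $d(m,k,\epsilon)\le N(q-1)+1$.
\end{lemma}

\begin{proof}
Let $a_i\in\{0,1\}^{Nq}$ consist of $N$ blocks, each the indicator vector of the corresponding symbol of word $i$. Let $u$ be the largest agreement between two of the words. Put
\[
\sigma=\frac u{2N}<\frac1K,\qquad b_i=\frac1N(a_i-\sigma\mathbf 1).
\]
Since $\ip{\mathbf 1}{a_j}=N$, we have $\ip{b_i}{a_i}=1-\sigma$ and $\ip{b_i}{a_j}\in[-\sigma,\sigma]$ for $j\neq i$. Every entry of $B^TA-I$ is thus at most $\sigma$ in absolute value, and the error in \eqref{eq:rec} is at most $k\sigma<\epsilon$.

All the $a_i$ lie in the subspace on which the $N$ block sums are equal. It has dimension $N(q-1)+1$, and projecting the probes onto it does not change $B^TA$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.} Write $s=s_*$ and take
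\[
q=\left\lceil\frac{K(e^s-1)}s\right\rceil,\qquad N=\left\lceil\frac{K\ln m}s\right\rceil.
\]
The agreement $X$ of a uniformly random word with a fixed word is binomial with parameters $N$ and $1/q$. Hence
\begin{equation}\label{eq:chernoff}
\Pr[X\ge2N/K]\le e^{-2sN/K}\left(1+\frac{e^s-1}q\right)^N\le e^{-sN/K}\le\frac1m.
\end{equation}
As long as fewer than $m$ words have been chosen, some word therefore agrees with each of them in fewer than $2N/K$ positions. We choose $m$ words in this way, and Lemma~\ref{lem:code} gives
\[
d(m,k,\epsilon)\le\left(\frac{K\ln m}s+1\right)\frac{K(e^s-1)}s+1=c_*K^2\ln m+c_*s_*K+1.
\]
Since $c_*s_*<2.5$, this is the first claim.

For the second, let $q$ be the least prime greater than $rK/2$. Then $q>K$, and $q=(1+o(1))rK/2$ by the prime number theorem. The polynomials of degree at most $r$ over $\mathbb F_q$ give $q^{r+1}\ge m$ words of length $q$. Any two agree in at most $r<2q/K$ positions, so Lemma~\ref{lem:code} gives $d(m,k,\epsilon)\le q^2$. \qed

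\section{Lower Bound Proof}\label{sec:lower}

We prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}.

\paragraph{Preliminary reduction.} The proof in \cite{gkp} uses Tur\'an's theorem to handle the few large entries that each row of $B^TA$ may have, and loses a factor of order $k$ in the number of features. Convex duality, as used in the theory of widths \cite{pinkus}, avoids this loss by replacing the probes.

\begin{proposition}\label{prop:reduction}
For $A\in\RR^{d\times m}$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every feature is recoverable.
\item[(b)] Every nonzero $z\in\ker A$ satisfies $\norm z_1>K\norm z_\infty$.
\item[(c)] There are $b_1,\dots,b_m$ with $\ip{b_i}{a_i}=1$ and $|\ip{b_i}{a_j}|<\mu$ for all $i\ne j$.
\end{enumerate}
In particular, $d(m,k,\epsilon)$ depends only on $m$ and $K$.
\end{proposition}

\begin{proof}
Assume (a). By convexity, \eqref{eq:rec} extends to the convex hull of the allowed inputs, which is $\{z:\norm z_\infty\le1,\ \norm z_1\le k\}$. A vector violating (b), scaled so that $\norm z_\infty=\epsilon$, lies in this set. Every probe returns $0$ on it, so some feature has error $\epsilon$, a contradiction.

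Assume (b). Suppose $\mu a_i=\sum_{j\ne i}t_ja_j$ with $\sum|t_j|\le1$. This gives a kernel vector with $z_i=\mu$ and $\norm z_1\le1+\mu=K\mu$, contrary to (b). So $\mu a_i$ lies outside the convex hull of $\{\pm a_j:j\ne i\}$. Strict separation gives $b_i$ with $\mu\ip{b_i}{a_i}>\max_{j\ne i}|\ip{b_i}{a_j}|$, and rescaling gives (c).

Assume (c), and multiply every probe by a number slightly greater than $1-1/K$. All entries of $B^TA-I$ are then less than $1/K$ in absolute value, which gives (a).
\end{proof}

\paragraph{Weighting the features.} We will need projections with small diagonal entries. The next lemma is a form of the scaling theorem of Barthe \cite{barthe} and Forster \cite{forster}.

\begin{lemma}\label{lem:weights}
Let $v_1,\dots,v_m\in\RR^N$ be nonzero. There are a nonempty set $S\subseteq[m]$ and weights $w_x>0$, $x\in S$, such that the orthogonal projection of $\RR^S$ onto
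$\{(w_x\ip p{v_x})_{x\in S}:p\in\RR^N\}$
has all diagonal entries at most $N/m$.
\end{lemma}

\begin{proof}
Write $\rk(S)$ for the dimension of the span of $\{v_x:x\in S\}$. Choose a minimal nonempty $S$ with $\rho:=\rk(S)/|S|\le N/m$. One exists because $[m]$ satisfies the inequality. Working in the span of these vectors, define for $t\in\RR^S$
\[
\Sigma(t)=\sum_{x\in S}e^{t_x}v_xv_x^T,\qquad\Phi(t)=\ln\det\Sigma(t)-\rho\sum_{x\in S}t_x.
\]
Adding a constant to all coordinates of $t$ does not change $\Phi$.

Label $S$ so that $t_1\ge\dots\ge t_n$, and let $r_i=\rk(\{1,\dots,i\})$, with $r_0=0$. The indices with $r_i>r_{i-1}$ form a basis. Keeping only this basis in the Cauchy--Binet expansion of the determinant gives
\[
\Phi(t)\ge-C+\sum_{i=1}^nt_i(r_i-r_{i-1}-\rho)=-C+\sum_{i=1}^{n-1}(t_i-t_{i+1})(r_i-\rho i),
\]
where $C$ does not depend on $t$. By minimality of $S$, we have $r_i>\rho i$ for $1\le i<n$, for each of the finitely many orderings. So $\Phi(t)\to\infty$ as $\max t-\min t\to\infty$, and $\Phi$ has a minimizer. Its gradient vanishes there, which means that $e^{t_x}v_x^T\Sigma(t)^{-1}v_x=\rho$ for all $x\in S$. These numbers are the diagonal entries of the projection for the weights $w_x=e^{t_x/2}$.
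\end{proof}

Now fix $j\ge1$, and take vectors in dimension $d=d(m,k,\epsilon)$ satisfying Proposition~\ref{prop:reduction}(c). For the rest of this section, $x$ and $y$ index features. Put
\[
N=\binom{d+j-1}{j-1},\qquad\lambda=\sqrt{\mu^2+N/m}.
\]
Apply Lemma~\ref{lem:weights}, with $v_x$ listing the values at $a_x$ of the $N$ monomials of degree at most $j-1$. For $0\le i\le j$, let
\[
V_i=\{(w_xp(a_x))_{x\in S}:p\text{ is a polynomial on $\RR^d$ of degree at most }i\}.
\]
Let $H_i=\dim V_i\ge1$, and let $\Pi_i$ be the orthogonal projection onto $V_i$. The spaces are nested, and the diagonal entries of $\Pi_{j-1}$ are at most $N/m$.

\paragraph{Bounding the growth of polynomial spaces.} The following is a weak form of Macaulay's bound on Hilbert functions \cite{macaulay}.

\begin{lemma}\label{lem:growth}
For $1\le i\le j$, we have $iH_i\le(d+i)H_{i-1}$.
\end{lemma}

\begin{proof}
Order monomials by degree and then lexicographically. Call a monomial \emph{standard} if, as a function on $\{a_x:x\in S\}$, it is not a linear combination of earlier monomials. There are $H_i$ standard monomials of degree at most $i$. A multiple of a nonstandard monomial is nonstandard.

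Let $E_i$ be the set of tuples $e=(e_0,\dots,e_d)$ of nonnegative integers with sum $i$ such that the monomial with exponents $e_1,\dots,e_d$ is standard. Then $|E_i|=H_i$. For each $l$, decreasing $e_l$ by one maps $\{e\in E_i:e_l>0\}$ injectively into $E_{i-1}$. Therefore
\[
iH_i=\sum_{l=0}^d\sum_{e\in E_i}e_l\le\sum_{l=0}^d\sum_{e\in E_{i-1}}(e_l+1)=(d+i)H_{i-1}.\qedhere
\]
\end{proof}

\paragraph{Testing the interference against projections.} Let $M_{xy}=\ip{a_x}{b_y}$ for $x,y\in S$. For matrices we use the Frobenius inner product and norm, and $\circ$ denotes the entrywise product. Set
\[
U_i=\Pi_i/\sqrt{H_i},\qquad\kappa_i=\sqrt{H_{i-1}/H_i},
\]
so that $\norm{U_i}=1$.

\begin{lemma}\label{lem:test}
For $0\le i<i'\le j$,
\begin{equation}\label{eq:corr}
\ip{M\circ U_i}{U_{i'}}=\ip{M\circ U_{i'}}{U_i}=\ip{U_i}{U_{i'}}=\kappa_{i+1}\cdots\kappa_{i'}.
\end{equation}
For every linear combination $F$ of $U_0,\dots,U_{j-1}$,
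\begin{equation}\label{eq:shrink}
\norm{M\circ F}\le\lambda\norm F.
\end{equation}
\end{lemma}

\begin{proof}
Column $y$ of $M\circ\Pi_i$ is an element of $V_i$ multiplied by the linear function $a\mapsto\ip a{b_y}$. It therefore lies in $V_{i+1}\subseteq V_{i'}$. Since $M$ has unit diagonal,
\[
\ip{M\circ\Pi_i}{\Pi_{i'}}=\tr\big(\Pi_{i'}(M\circ\Pi_i)\big)=\tr(M\circ\Pi_i)=H_i.
\]
The left side equals $\sum_{x,y}M_{xy}(\Pi_i)_{xy}(\Pi_{i'})_{xy}$, which is symmetric in $i$ and $i'$. Also $\ip{\Pi_i}{\Pi_{i'}}=H_i$, because the spaces are nested. Dividing by $\sqrt{H_iH_{i'}}$ proves \eqref{eq:corr}.

Column $x$ of $F$, which we denote $F_x$, lies in $V_{j-1}$. Hence $F_{xx}$ is the inner product of $F_x$ with column $x$ of $\Pi_{j-1}$. The latter column has squared norm $(\Pi_{j-1})_{xx}\le N/m$, so $F_{xx}^2\le(N/m)\norm{F_x}^2$. Consequently
\[
\norm{M\circ F}^2\le\mu^2\norm F^2+\sum_xF_{xx}^2\le\lambda^2\norm F^2.\qedhere
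\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.} By the Hermite recurrence, $\xi_j$ is the top eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt j$. Its last $2\times2$ block and its row sums show that $j\le\xi_j^2\le4j$. Let $(\alpha_0,\dots,\alpha_j)$ be a nonnegative unit eigenvector for $\xi_j$, so that $2\sum_{i=1}^j\sqrt i\,\alpha_{i-1}\alpha_i=\xi_j$.

We first show that
\begin{equation}\label{eq:key}
d\ge\xi_j^2(\lambda^{-2}-5).
\end{equation}
We may assume $\lambda<1$. Split the indices $0,\dots,j$ by parity:
\[
F=\sum_{j-i\text{ odd}}\alpha_iU_i,\qquad G=\sum_{j-i\text{ even}}\alpha_iU_i.
\]
By \eqref{eq:corr}, all terms in the expansion of $\ip{M\circ F}G$ are nonnegative. We keep those with consecutive indices and apply Lemma~\ref{lem:growth}:
\begin{equation}\label{eq:below}
\ip{M\circ F}G\ge\sum_{i=1}^j\alpha_{i-1}\alpha_i\kappa_i\ge\frac{\xi_j}{2\sqrt{d+j}}.
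\end{equation}

On the other hand, \eqref{eq:corr} and \eqref{eq:shrink} give $\kappa_i=\ip{M\circ U_{i-1}}{U_i}\le\lambda$. Within each parity class, the Gram matrix of the $U_i$ therefore has row sums at most $1+2\lambda^2+2\lambda^4+\dots=\frac{1+\lambda^2}{1-\lambda^2}$. Since $F$ does not involve $U_j$, we can apply \eqref{eq:shrink} to it and obtain
\begin{equation}\label{eq:above}
\ip{M\circ F}G\le\lambda\norm F\norm G\le\frac\lambda2\big(\norm F^2+\norm G^2\big)\le\frac\lambda2\cdot\frac{1+\lambda^2}{1-\lambda^2}.
\end{equation}
Combining \eqref{eq:below} and \eqref{eq:above},
\[
d+j\ge\frac{\xi_j^2}{\lambda^2}\left(\frac{1-\lambda^2}{1+\lambda^2}\right)^2\ge\xi_j^2(\lambda^{-2}-4).
\]
As $j\le\xi_j^2$, this proves \eqref{eq:key}.

If $d\ge4jK^2$, the theorem holds because $\xi_j^2\le4j$. Otherwise $d+j\le5jK^2$, and the inequality $j^{j-1}/(j-1)!\le e^{j-1}$ gives $N\le(5eK^2)^{j-1}\le(14K^2)^{j-1}$. Thus $\lambda^2\le\mu^2(1+14^{j-1}K^{2j}/m)$, and the theorem follows from \eqref{eq:key}. \qed

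\paragraph{Proof of Corollary~\ref{cor:lower}.} Let $K\ge5$. If $m<K^2$, taking $j=1$ gives $d\ge0.32m-5$. Since $d\ge1$, this is $\Omega(m)$. If $m\ge K^2$, take the largest $j$ with $14^{j-1}K^{2j}\le m$. Then $m<14^jK^{2j+2}\le K^{6j}$, and
\[
d\ge j\left(\tfrac12(K-1)^2-5\right)=\Omega(K^2\ln m/\ln K).
\]
For \eqref{eq:summary}, take $j=\lfloor\ln m/\ln(14K^2)\rfloor-1$. Then $j\sim\ln m/(2\ln K)\to\infty$ and $14^{j-1}K^{2j}/m\to0$, so $d\ge(4-o(1))jK^2$. The upper bound is Theorem~\ref{thm:upper}. \qed

\section{The capacity of product representations}\label{sec:random}

We prove Theorem~\ref{thm:random}. The columns of $A$ are exchangeable. By Markov's inequality, it is enough to show that feature $1$ is recoverable with probability $1-o(1)$ above the threshold, and with probability $o(1)$ below it.

\paragraph{Above the threshold.} Let one row of $A$ consist of ones, and let all other entries be Bernoulli with mean
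\[
p=\frac{s_*}{(e^{s_*}-1)K}=\frac1{c_*s_*K}.
\]
Let $W$ be the set of Bernoulli rows in which $a_1$ has a one. With probability $1-o(1)$, we have $|W|=(1+o(1))pd$. Condition on such a $W$. As in \eqref{eq:chernoff}, a given other column has at least $2|W|/K$ ones in $W$ with probability at most $e^{-s_*|W|/K}=m^{-c/c_*+o(1)}$. If $c>c_*$, then with probability $1-o(1)$ no other column does. As in Lemma~\ref{lem:code}, the probe averages the rows in $W$ and uses the constant row to subtract half the largest interference.

For random signs, take $b_1=a_1/d$. By Hoeffding's inequality, some interference has absolute value at least $1/K$ with probability at most $2me^{-d/(2K^2)}$. This is $o(1)$ if $c>2$.

\medskip
The rest of the section treats $c$ below the threshold. Write $c_0=c_*$ in the general case and $c_0=2$ in the symmetric case. The letter $C$ denotes absolute constants.

\paragraph{What one probe must do.} Proposition~\ref{prop:reduction} concerns all features at once. For a single feature we use the following substitute.

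\begin{lemma}\label{lem:single}
If feature $1$ is recoverable, there is a linear function $L$ with $L(a_1)=1$ such that $|L(a_j)|\ge\mu$ for fewer than $k$ indices $j\ne1$.
\end{lemma}

\begin{proof}
Let $b$ be a probe for feature $1$. Then $\rho=\ip b{a_1}>1-\epsilon>0$, and we take $L=\ip b\cdot/\rho$. Suppose there are $k$ such indices. Activating them with suitable signs gives $k\mu\rho<\epsilon$, that is, $\rho<1-1/K$. Activating feature $1$ and $k-1$ of them gives $1-\rho+(k-1)\mu\rho<\epsilon$. Since $1-(k-1)\mu=(1-\epsilon)K/(K-1)$, this says that $\rho>1-1/K$, a contradiction.
\end{proof}

\paragraph{A one-variable inequality.} Let $\psi(u)=u\ln u-u+1\ge0$ for $u\ge0$. If $q$ is a probability density with respect to $\nu$, its relative entropy is $\int\psi(q)\,d\nu$. We want to write each real number $h$ as a difference of two nonnegative numbers at which $\psi$ is small. Define
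\[
f(h)=\begin{cases}(1+h/4)^2&\text{if }|h|\le7/2,\\ \max\{h,0\}&\text{if }|h|>7/2.\end{cases}
\]

\begin{lemma}\label{lem:split}
For every real $h$:
\begin{enumerate}
\item[(a)] $f(h)-f(-h)=h$, \ $2\le f(h)+f(-h)\le2+h^2/8$, \ and \ $|f(h)-1|\le|h|$;
\item[(b)] $\psi(f(h))\le h^2/(4c_*)$;
\item[(c)] $\psi(f(h))+\psi(f(-h))\le h^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows directly from the definition and the inequality $|h|\le2+h^2/8$.

For $v>-1$, let $g(v)=\psi((1+v)^2)$. Then $g(0)=g'(0)=0$ and $g''(v)=4+4\ln(1+v)\le4+4v$. Hence $g(v)\le2v^2+\frac23v^3$. When $|h|\le7/2$, adding this inequality at $v=h/4$ and $v=-h/4$ gives (c). It also gives $\psi(f(h))\le\frac{31}{192}h^2$, which implies (b) because $4c_*<6.18<\frac{192}{31}$.

When $|h|>7/2$, the values $f(\pm h)$ are $0$ and $|h|$. We have $\psi(0)=1\le h^2/12$. With $s=\ln|h|>0$, the definition of $c_*$ gives
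\[
\psi(|h|)=s|h|-(e^s-1)\le s|h|-c_*s^2\le\frac{h^2}{4c_*}\le\frac{h^2}6.
\]
These two estimates prove (b) and (c).
\end{proof}

\paragraph{Tilting one coordinate.} For a probability density $q$ with respect to $\nu$ and $\beta>0$, let
\[
D_\beta(q)=\frac1\beta\ln\int q^{1+\beta}\,d\nu
\]
be the R\'enyi divergence of order $1+\beta$. Taylor's theorem gives $u^\beta\le1+\beta\ln u+\frac{\beta^2}2\max\{1,u^\beta\}\ln^2u$. For $\beta\le\frac1{10}$, we also have $u\max\{1,u^\beta\}\ln^2u\le C(u-1)^2$ for all $u>0$. Therefore
\begin{equation}\label{eq:renyi}
D_\beta(q)\le\int\psi(q)\,d\nu+C\beta\int(q-1)^2\,d\nu.
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $\nu$ be a compactly supported law on $\RR$ with mean $\bar y$, assumed symmetric if $c_0=2$. Let $0<\theta<1$ and $0<\beta\le\frac1{10}$, and put $\tau=\theta/(1+\sqrt\theta/16)$. For $\nu$-almost every $x$ there are probability densities $q_x^+,q_x^-$ with respect to $\nu$ such that
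\[
\int y\,\big(q_x^+(y)-q_x^-(y)\big)\,d\nu(y)=\tau(x-\bar y),\qquad D_\beta(q_x^\pm)\le\Gamma(x)+\Gamma'(x).
\]
Here $\Gamma$ and $\Gamma'$ are nonnegative functions that satisfy, for $X\sim\nu$,
\[
\Gamma\le C\sqrt\theta,\qquad\EE\,\Gamma(X)\le\left(\frac1{4c_0}+C\beta\right)\theta^2,\qquad\EE\,\Gamma'(X)\le\frac C\beta\,\theta^{9/4}.
\]
\end{lemma}

\begin{proof}
If $\nu$ is a point mass, take $q_x^\pm=1$. Otherwise an affine change of variable lets us assume that $\nu$ has mean $0$ and variance $1$. Put $T=\theta^{-3/4}$ and $Z=1+\sqrt\theta/16$.

\emph{The case $|x|\le T$.} By Lemma~\ref{lem:split}(a), the two functions $f_\pm(y)=f(\pm\theta xy)$ have the same integral $Z_x$, and $1\le Z_x\le1+\theta^2x^2/16\le Z$. Set
\[
q_x^\pm=\frac{f_\pm+Z-Z_x}Z.
\]
These are probability densities. Their difference is $\tau xy$, so their means differ by $\tau x$. Each is a mixture of $f_\pm/Z_x$ and the constant $1$, so convexity gives
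\[
\int\psi(q_x^\pm)\,d\nu\le\frac{Z_x}Z\int\psi\Big(\frac{f_\pm}{Z_x}\Big)d\nu=\frac1Z\left(\int\psi(f_\pm)\,d\nu-\psi(Z_x)\right)\le\frac{\theta^2x^2}{4c_0}.
\]
The last step uses Lemma~\ref{lem:split}(b) in general. For symmetric $\nu$ it uses (c), after averaging over $y$ and $-y$. Moreover, $q_x^\pm-1=(f_\pm-Z_x)/Z$, so
\[
\int(q_x^\pm-1)^2\,d\nu\le\int(f_\pm-1)^2\,d\nu\le\theta^2x^2.
\]
By \eqref{eq:renyi}, we may take $\Gamma(x)=(\frac1{4c_0}+C\beta)\theta^2x^2$ for $|x|\le T$, and $\Gamma(x)=0$ otherwise.

\emph{The case $|x|>T$.} Let $I_x$ be $[x,\infty)$ if $x>0$ and $(-\infty,x]$ if $x<0$. Put $\pi_x=\nu(I_x)$, which is positive for almost every $x$. The conditional mean $y_x$ of $\nu$ on $I_x$ has the sign of $x$, and $|y_x|\ge|x|$. Thus $w=\tau x/y_x$ lies in $(0,\theta]$. Set
\[
q_x^-=1,\qquad q_x^+=1-w+w\,\frac{\mathbf 1_{I_x}}{\pi_x}.
\]
The means again differ by $\tau x$. By convexity, $\int(q_x^+)^{1+\beta}d\nu\le1+\theta\pi_x^{-\beta}$. We may therefore take $\Gamma'(x)=\theta\pi_x^{-\beta}/\beta$ for $|x|>T$, and $\Gamma'(x)=0$ otherwise.

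For every $u>0$ we have $\Pr[|X|>T,\ \pi_X\le u]\le2u$. As $6\beta\le\frac35$, it follows that $\EE[\pi_X^{-6\beta};|X|>T]\le C$. H\"older's and Chebyshev's inequalities now give
\[
\EE[\pi_X^{-\beta};|X|>T]\le C\Pr[|X|>T]^{5/6}\le CT^{-5/3}=C\theta^{5/4},
\]
which is the required bound on $\Gamma'$.
\end{proof}

\paragraph{Every probe has a heavy tail.} We now tilt all coordinates together.

\begin{lemma}\label{lem:tail}
In the setting of Theorem~\ref{thm:random}, let $c<c_0$ and $P=\nu_1\otimes\dots\otimes\nu_d$. There is a constant $\zeta\in(0,\frac12)$, depending only on $c$ and $c_0$, for which the following holds with probability $1-o(1)$ over $x\sim P$. Every linear function $L$ with $L(x)=1$ satisfies
\[
P(|L|\ge\mu)\ge m^{-1+\zeta}.
\]
\end{lemma}

\begin{proof}
Note that $d\to\infty$ and $d=m^{o(1)}$. For each $l$, define the quantiles
\[
u_l=\min\{u:\nu_l((-\infty,u])\ge d^{-2}\},\qquad v_l=\max\{v:\nu_l([v,\infty))\ge d^{-2}\}.
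\]
The box $\prod_l[u_l,v_l]$ has probability at least $1-2/d$. Let $Q^0$ be $P$ conditioned on this box. It is a product of compactly supported laws, which are symmetric if the $\nu_l$ are. It suffices to prove the assertion for $x\sim Q^0$.

Since $c<c_0$, we can fix $\beta\in(0,\frac1{10}]$ and $\zeta\in(0,\frac13)$ with
\[
\left(\frac1{4c_0}+C\beta\right)(2+\beta)^2c\le1-3\zeta,
\]
where $C$ is the constant of Lemma~\ref{lem:tilt}. Apply that lemma to each factor of $Q^0$, with $\theta=(2+\beta)/K$. Let $Q^\pm$ be the product measure whose $l$-th factor has density $q^\pm_{l,x_l}$ with respect to the $l$-th factor of $Q^0$.

The sum $\sum_l\Gamma_l(x_l)$ has independent terms, mean at most $(1-3\zeta)\ln m$, and variance $O(\sqrt\theta\ln m)$. The nonnegative sum $\sum_l\Gamma_l'(x_l)$ has mean $O(\theta^{1/4}\ln m)=o(\ln m)$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ we have, for both signs,
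\begin{equation}\label{eq:cost}
\sum_lD_\beta(q^\pm_{l,x_l})\le(1-2\zeta)\ln m.
\end{equation}
Fix such an $x$, and let $L(y)=\sum_lt_ly_l$ satisfy $L(x)=1$.

Suppose first that $|t_l|(v_l-u_l)\ge2\mu$ for some $l$. Given the other coordinates, the values of $y_l$ with $|L(y)|<\mu$ form an open interval of length at most $v_l-u_l$. This interval misses $(-\infty,u_l]$ or $[v_l,\infty)$. Hence $P(|L|\ge\mu)\ge d^{-2}=m^{-o(1)}$, as required.

Otherwise each term $t_ly_l$ varies by less than $2\mu$ on the box. Then $L$ has variance at most $d\mu^2$ under each of $Q^0,Q^+,Q^-$. Let $e_0,e_+,e_-$ be its means under these measures. Lemma~\ref{lem:tilt} gives $e_+-e_-=\tau(1-e_0)$, so for large $K$,
\[
\max\{|e_0|,|e_+|,|e_-|\}\ge\frac\tau{2+\tau}=\frac{1+\beta/2-o(1)}K\ge\Big(1+\frac\beta4\Big)\mu.
\]
Let $Q$ be a measure attaining this maximum, and let $E=\{|L|\ge\mu\}$. The one-sided Chebyshev inequality gives
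\[
Q(E)\ge\frac{(\beta/4)^2}{(\beta/4)^2+d}=m^{-o(1)}.
\]
By H\"older's inequality and \eqref{eq:cost},
\[
Q^0(E)\ge Q(E)^{(1+\beta)/\beta}\left(\int\Big(\frac{dQ}{dQ^0}\Big)^{1+\beta}dQ^0\right)^{-1/\beta}\ge m^{-1+2\zeta-o(1)}.
\]
Finally, $P(E)\ge(1-2/d)\,Q^0(E)$. All these estimates are uniform in $L$ and in the laws $\nu_l$.
\end{proof}

\paragraph{Below the threshold.} We use the $\varepsilon$-net theorem for halfspaces \cite{hw,behw}. It states that, for any distribution on $\RR^d$ and $0<\Delta,\delta<1$, a sample of at least
\[
\frac C\Delta\left(d\ln\frac2\Delta+\ln\frac2\delta\right)
\]
independent points meets every closed halfspace of probability at least $\Delta$, except with probability $\delta$.

Divide $a_2,\dots,a_m$ into $k$ groups of size at least $\lfloor(m-1)/k\rfloor$. This size is $m^{1-o(1)}$, since $k\le K=m^{o(1)}$. Take $\Delta=\frac12m^{-1+\zeta}$ and $\delta=1/m$. With probability $1-o(1)$, every group meets every closed halfspace of probability at least $\Delta$, and $x=a_1$ satisfies the conclusion of Lemma~\ref{lem:tail}.

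On this event, let $L$ be any linear function with $L(a_1)=1$. One of the halfspaces $\{L\ge\mu\}$ and $\{L\le-\mu\}$ has probability at least $\Delta$, and so contains a column from each of the $k$ groups. By Lemma~\ref{lem:single}, feature $1$ is not recoverable. This completes the proof of Theorem~\ref{thm:random}. \qed

\section{Binary features and thresholds}\label{sec:binary}

Let $d_{\mathrm{bin}}(m,k)$ be the least $d$ for which there are $A,B\in\RR^{d\times m}$ and thresholds $t_1,\dots,t_m$ such that
\[
\ip{b_i}{Az}>t_i\iff z_i=1
\]
for all $i$ and all $z\in\{0,1\}^m$ with at most $k$ ones. As noted in \cite{gkp}, this also covers probes with a bias and a monotone activation function. That paper proves a separate lower bound for this problem. We show that it is in fact the case $\epsilon=\frac12$ of the original problem, up to one neuron.

\begin{proposition}\label{prop:binary}
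$d(m,k,\frac12)-1\le d_{\mathrm{bin}}(m,k)\le d(m,k,\frac12)$.
\end{proposition}

\begin{proof}
For the upper bound, take every threshold to be $\frac12$, as in \cite{gkp}.

For the lower bound, take a solution of the binary problem and append a row of ones to $A$. We verify Proposition~\ref{prop:reduction}(b) with $K=2k$. If it fails, there are $z$ and $i$ with
\[
Az=0,\qquad\sum_jz_j=0,\qquad z_i=\norm z_\infty=1,\qquad\norm z_1\le2k.
\]
The positive and negative parts $z^+,z^-$ lie in $[0,1]^m$, and each has sum at most $k$. Each is therefore a convex combination of binary vectors with at most $k$ ones. The vectors used for $z^+$ all have $i$-th coordinate $1$, and those used for $z^-$ all have $i$-th coordinate $0$. Thus $\ip{b_i}{Az^+}>t_i\ge\ip{b_i}{Az^-}$, which contradicts $Az^+=Az^-$.
\end{proof}

In particular, if $k\to\infty$ and $\ln m/\ln k\to\infty$, then
\[
(8-o(1))\frac{k^2\ln m}{\ln k}\le d_{\mathrm{bin}}(m,k)\le(4c_*+o(1))k^2\ln m.
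\]

\section{Discussion}

Under the LRH, sparse nonnegative representations with shifted probes store exponentially more features than isotropic random directions. They are asymptotically optimal among all product representations. For arbitrary representations, allowing probes to differ from representation vectors cannot overcome the leading term of the linear programming bound.

The main open question is whether the factor $\ln K$ in \eqref{eq:summary} can be gained when $m$ is very large. Theorem~\ref{thm:random} shows that independent samples from a product distribution cannot gain it, whatever the probes. Algebraic codes do gain it when $m$ is polynomial in $K$. A second question is whether the constant $c_*$ can be reached with $B=A$. This would be an exponential improvement of Shannon's bound for nearly orthogonal vectors. Finally, the interference in our construction has a negative mean and a long positive tail. It would be interesting to know whether probes learned from language models have the same pattern.

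\begin{thebibliography}{99}
\small
\bibitem{alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18 (2009), 3--15.
\bibitem{bn} A.~Barg and D.~Nogin. Spectral approach to linear programming bounds on codes. \emph{Probl. Inf. Transm.} 42 (2006), 77--89.
\bibitem{barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134 (1998), 335--361.
\bibitem{barvinok} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.} (2014), 4341--4356.
\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36 (1989), 929--965.
\bibitem{devore} R.~DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} 23 (2007), 918--925.
\bibitem{elhage} N.~Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.
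\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65 (2002), 612--625.
\bibitem{gkp} N.~Garg, J.~Kleinberg and K.~Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
\bibitem{gilbert} E.~N.~Gilbert. A comparison of signalling alphabets. \emph{Bell Syst. Tech. J.} 31 (1952), 504--522.
\bibitem{gluskin} E.~D.~Gluskin. The octahedron is badly approximated by random subspaces. \emph{Funct. Anal. Appl.} 20 (1986), 11--16.
\bibitem{hw} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2 (1987), 127--151.
\bibitem{hollig} K.~H\"ollig. Approximationszahlen von Sobolev-Einbettungen. \emph{Math. Ann.} 242 (1979), 273--281.
\bibitem{ijkm} M.~I.~Ivanitskiy, J.~Jasper, E.~J.~King and D.~G.~Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.
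\bibitem{kl} G.~A.~Kabatiansky and V.~I.~Levenshtein. On bounds for packings on a sphere and in space. \emph{Probl. Inf. Transm.} 14 (1978), 1--17.
\bibitem{kashin} B.~S.~Kashin. On Kolmogorov diameters of octahedra. \emph{Dokl. Akad. Nauk SSSR} 214 (1974), 1024--1026.
\bibitem{lev} V.~I.~Levenshtein. Universal bounds for codes and designs. In \emph{Handbook of Coding Theory}, Elsevier, 1998.
\bibitem{macaulay} F.~S.~Macaulay. Some properties of enumeration in the theory of modular systems. \emph{Proc. London Math. Soc.} 26 (1927), 531--555.
\bibitem{malykhin} Yu.~Malykhin. On the structure of low-rank matrices that approximate the identity matrix. arXiv:2412.09302, 2024.
\bibitem{mrrw} R.~McEliece, E.~Rodemich, H.~Rumsey and L.~Welch. New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. \emph{IEEE Trans. Inform. Theory} 23 (1977), 157--166.
\bibitem{milo} T.~Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.
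\bibitem{nnw} J.~Nelson, H.~L.~Nguyen and D.~P.~Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. \emph{Linear Algebra Appl.} 441 (2014), 152--167.
\bibitem{openai} OpenAI. \emph{Ten Advances in Mathematics and Theoretical Computer Science}, Chapter 2, 2026.
\bibitem{park} K.~Park, Y.~J.~Choe and V.~Veitch. The linear representation hypothesis and the geometry of large language models. arXiv:2311.03658, 2023.
\bibitem{pinkus} A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{shannon} C.~E.~Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell Syst. Tech. J.} 38 (1959), 611--656.
\bibitem{vompa} E.~Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.
\end{thebibliography}

\end{document}
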